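# No last-iterate rate for subgradient extragradient algorithms with a farthest half-space correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang and Zhang made the subgradient extragradient algorithm convergent without monotonicity by adding a projection onto the farthest half-space generated so far. They bounded the smallest squared residual among the first $k$ iterates by $O(1/k)$. On unconstrained monotone Lipschitz problems with small step-sizes, the uncorrected algorithm satisfies such a bound at its last iterate. We show that the corrected algorithms have no last-iterate rate at all. For every choice of their parameters, there are unconstrained cocoercive problems in $\mathbb R^3$, with a fixed cocoercivity constant and initial distance at most one, on which the residual exceeds a fixed positive constant at arbitrarily late iterations. For every positive sequence $\omega_k\to0$, there is also a single cocoercive problem whose residuals are not $O(\omega_k)$. The cause is a cycle of three projections whose lengths grow geometrically. For unconstrained Lipschitz problems and small step-sizes, we further prove that the $O(1/k)$ bound does hold for gradients of convex functions, and that a change in the selection rule restores it for all monotone mappings. This change preserves convergence without monotonicity.

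**Keywords** Variational inequality · Subgradient extragradient algorithm · Farthest half-space · Last-iterate convergence · Lower bound

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VI$(F,C)$ and its dual have the solution sets
$$S:=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0,\ \forall x\in C\},$$
$$S_D:=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0,\ \forall x\in C\}.$$
Always $S_D\subset S$, with equality when $F$ is monotone.

The extragradient algorithm [2] and the subgradient extragradient algorithm [3] are standard methods for monotone problems. Assuming only $S_D\ne\emptyset$, Ye and He [4] obtained convergence of the whole sequence by storing all separating half-spaces and projecting onto their intersection with $C$. Cheaper schemes followed in [5–7]. In particular, Ye [7] projects onto a single stored half-space, as in the relaxation method for linear inequalities [8].

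Chen, Huang and Zhang [1] appended such a projection to the algorithm of [3]. Their iteration is
$$y^k=\Pi_C(x^k-\lambda_kF(x^k)),\quad z^k=\Pi_{T_k}(x^k-\lambda_kF(y^k)),\quad x^{k+1}=\Pi_{H_{i_k}}(z^k),\tag{1.1}$$
where $\Pi$ denotes the metric projection,
$$T_k=\{x:\langle x^k-\lambda_kF(x^k)-y^k,x-y^k\rangle\le0\},\qquad H_j=\{x:\langle F(y^j),x-y^j\rangle\le0\},$$
and $i_k$ maximizes the signed distance $\langle F(y^j),z^k-y^j\rangle/\|F(y^j)\|$ over $0\le j\le k$. It stops if $x^k=y^k$ or $F(y^k)=0$. We call the sets $H_j$ *cuts* and the last projection the *correction*.

The step-size is self-adaptive in their algorithm ISEGS and comes from an Armijo search in ISEGA. Both converge when $S_D\neq\emptyset$, with $F$ Lipschitz continuous in the case of ISEGS. Theorems 3.2 and 3.4 of [1], the former under a bound on the step-sizes, give
$$\min_{0\le i\le k}\|x^i-y^i\|^2=O\big(\|x^0-x^*\|^2/k\big),\qquad x^*\in S_D.\tag{1.2}$$

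The purpose of the correction is to control the whole sequence, so it is natural to ask whether the minimum in (1.2) can be removed, perhaps at the price of a slower rate. For monotone Lipschitz mappings, known results suggest that it can. The last iterate of the extragradient algorithm has squared residual $O(1/k)$. This was proved by Golowich et al. [9] under additional smoothness, together with a matching lower bound, by Gorbunov, Loizou and Gidel [10] without that smoothness, and by Cai, Oikonomou and Zheng [11] with constraints. Adaptive step-sizes are treated in [12, 13]. When $C=\mathbb R^n$, iteration (1.1) differs from the extragradient algorithm only by the correction, which never increases the distance to a point of $S_D$.

In this paper, we show that the answer is negative for every rate, even for $C=\mathbb R^3$ and cocoercive $F$.

- The worst-case value of $\|x^k-y^k\|$, over problems with a fixed cocoercivity constant and initial distance at most one, does not tend to zero (Theorem 3.1).
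- No rate holds even with a constant that depends on the problem (Theorem 3.2).
- For $C=\mathbb R^n$ and small step-sizes, the last-iterate bound $O(1/k)$ holds if $F$ is the Lipschitz gradient of a convex function (Theorem 3.3). So the examples cannot be gradients.
- In the same setting, a restricted selection rule restores the bound for all monotone Lipschitz mappings. It also retains the convergence theorems of [1] (Theorem 3.4).

The closest negative result known to us is that of Zamani and Glineur [14]. They show that Polyak's step, which is also a projection onto a half-space, gives the subgradient method a last-iterate error of order $k^{-1/4}$, against $k^{-1/2}$ for the best iterate. There, as in [9], a polynomial rate survives.

Our construction borrows two ideas. Prescribing a mapping along a run and extending it afterwards is usual in performance estimation [10, 17]. Steering a method along a curve that lies ahead of each of its normal planes is related to the realization of self-contracted curves as gradient flows [18]. The new ingredient is a growing cycle of corrections, in which stored cuts and newly created cuts reinforce each other.

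Section 2 collects preliminary facts. Section 3 contains the construction and the four theorems, and Section 4 concludes.

## 2 Preliminaries

**Definition 2.1** Let $L>0$. A mapping $F:\mathbb R^n\to\mathbb R^n$ is *$1/L$-cocoercive* if
$$\langle F(x)-F(y),x-y\rangle\ge L^{-1}\|F(x)-F(y)\|^2,\qquad\forall x,y.$$
For $L=1$ it is called *firmly nonexpansive*. A set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle g-g',w-w'\rangle\ge0$ for all $(w,g),(w',g')\in\Gamma$. The *pair* of a point $x$ is $(x-F(x),F(x))$.

A $1/L$-cocoercive mapping is monotone and $L$-Lipschitz continuous.

**Lemma 2.1** [15], [16, Chap. 23] *The pairs of a firmly nonexpansive mapping form a monotone set. Conversely, for every monotone set $\Gamma$ there is a firmly nonexpansive $F:\mathbb R^n\to\mathbb R^n$ with $F(w+g)=g$ for all $(w,g)\in\Gamma$.*

We recall the step-size rules of [1]. ISEGS takes $\lambda_0>0$, $\tau\in(0,1)$ and a summable sequence $\varepsilon_k\ge0$, and sets
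$$\lambda_{k+1}=\min\Big\{\lambda_k+\varepsilon_k,\ \frac{\tau\|x^k-y^k\|}{\|F(x^k)-F(y^k)\|}\Big\},$$
where the second term is omitted if its denominator vanishes. ISEGA takes $\mu>0$ and $\sigma\in(0,1)$, and backtracks geometrically from $\mu$ until $\lambda_k\|F(x^k)-F(y^k)\|\le\sigma\|x^k-y^k\|$.

The next facts are proved in [1, Lemmas 3.1, 3.3, 3.4, 3.6, and the proofs of Theorems 3.1, 3.3]. Those arguments do not use how $x^{k+1}$ is obtained from $z^k$.

**Lemma 2.2** *Let $S_D\ne\emptyset$, and let $F$ be Lipschitz continuous (ISEGS) or continuous (ISEGA). Let $\lambda_k,y^k,z^k,H_k$ be computed from a sequence $\{x^k\}$ as above, and put $\Omega=C\cap\bigcap_kH_k$. Then $S_D\subset\Omega$, and:*

(i) *There is $c>0$ such that, for all large $k$ and all $x\in\Omega$,*
$$\|z^k-x\|^2\le\|x^k-x\|^2-c(\|x^k-y^k\|^2+\|y^k-z^k\|^2).$$

(ii) *If $\|x^k-y^k\|\to0$, then every cluster point of $\{x^k\}$ belongs to $S$.*

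**Lemma 2.3** *Let $F$ be $L$-Lipschitz continuous, $0<\lambda L<1$, $y=x-\lambda F(x)$ and $z=x-\lambda F(y)$. Then $\|F(y)\|\ge(1-\lambda L)\|F(x)\|$, and for every $x'$,*
$$\|z-x'\|^2\le\|x-x'\|^2-2\lambda\langle F(y),y-x'\rangle-(1-\lambda^2L^2)\|x-y\|^2.\tag{2.1}$$
*If $F$ is also monotone, then $\|F(z)\|\le\|F(x)\|$ (see [10, 11]).*

*Proof* The first claim follows from Lipschitz continuity. For (2.1), use $\|z-y\|\le\lambda L\|x-y\|$ in the identity
$$\|z-x'\|^2=\|x-x'\|^2-2\lambda\langle F(y),y-x'\rangle-\|x-y\|^2+\|z-y\|^2.$$
Finally,
$$\|F(z)\|^2-\|F(x)\|^2=\|F(z)-F(y)\|^2-\|F(x)-F(y)\|^2+2\langle F(z)-F(x),F(y)\rangle.$$
Here $\|F(z)-F(y)\|\le\lambda L\|F(x)-F(y)\|$, and the inner product is nonpositive by monotonicity. □

## 3 Main results

Except in Theorem 3.4(i), we take $C=\mathbb R^n$. Then $T_k=\mathbb R^n$, and (1.1) becomes
$$y^k=x^k-\lambda_kF(x^k),\qquad z^k=x^k-\lambda_kF(y^k),\qquad x^{k+1}=\Pi_{H_{i_k}}(z^k).\tag{3.1}$$
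Ties in the choice of $i_k$ are resolved by any fixed rule that depends only on the data computed so far. We assume the following.

**Condition 3.1** *The step-sizes form a given positive nondecreasing sequence with limit $\bar\lambda<1/L$.*

**Remark 3.1** This covers both algorithms of [1]. If $F$ is $L$-Lipschitz continuous and $(\lambda_0+\sum_k\varepsilon_k)L\le\tau$, then ISEGS produces $\lambda_{k+1}=\lambda_k+\varepsilon_k$. If $\mu L\le\sigma$, then ISEGA produces $\lambda_k=\mu$. Whatever the parameters are, these inequalities hold for a suitable $L>0$.

### 3.1 A cycle of growing corrections

We first study (3.1) in a region where $F$ is a constant negative multiple of a unit vector $u$, assuming that three cuts have been stored beforehand. For small $\theta>0$, put $t=\tan\theta$ and
$$n_A=(1,0,0),\qquad n_B=(-\cos\theta,\sin\theta,0),\qquad n_D=\tfrac1{17}(-12,9,8),$$
$$u=\tfrac1{17}(-1,12,12),\qquad n_N=-u,\qquad q=(-t/2,-1,-2).$$
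All these vectors except $q$ have length one. Given $z^0$ and numbers $h_k\in[1-\theta^3,1]$, define
$$A_k=\langle n_A,z^k\rangle,\quad B_k=\langle n_B,z^k\rangle,\quad D_k=\langle n_D,z^k\rangle,\quad N_k=\max_{0\le j\le k}\langle u,z^j-z^k\rangle.$$
The first three are the signed distances to the stored cuts. The last is the distance to the farthest cut created in the region.

At time $k$, *select* one of $A,B,D,N$ with the largest value $d_k$, breaking ties arbitrarily. Let $n^k$ be its normal, and set
$$x^{k+1}=z^k-d_kn^k,\qquad z^{k+1}=x^{k+1}+h_{k+1}u.\tag{3.2}$$
For $X\in\{A,B,D\}$, this gives
$$\begin{aligned}X_{k+1}&=X_k-d_k\langle n_X,n^k\rangle+h_{k+1}\langle n_X,u\rangle,\\ N_{k+1}&=\max\{0,\ N_k+d_k\langle u,n^k\rangle-h_{k+1}\}.\end{aligned}\tag{3.3}$$

**Lemma 3.1** *For every sufficiently small $\theta$ there is $R_\theta$ with the following property. If $R\ge R_\theta$ and $\|z^0-Rq\|\le\theta^2R$, then there is $K\ge R$ such that each point $\zeta$ of the list $z^0,\dots,z^{K-1},x^1,\dots,x^K$ satisfies:*

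(i) $\|\zeta\|\le160R$;

(ii) $\langle v,\zeta-z^0\rangle\ge\|\zeta-z^0\|/200$ *for $v=u$ and for $v=-q$;*

(iii) *unless $\zeta$ is the last entry, the first coordinates satisfy $x^K_1\ge\max\{0,\zeta_1\}+R/80$.*

*Proof* In this proof the constants in $O(\cdot)$ are absolute, and $R$ is large in terms of $\theta$. Write
$$\alpha=-\langle n_A,u\rangle=\tfrac1{17},\qquad\beta=\langle n_D,u\rangle=\tfrac{216}{289},\qquad\gamma=-\langle n_A,n_D\rangle=\tfrac{12}{17},$$
$$\alpha'=\langle n_B,u\rangle=\alpha\cos\theta+\gamma\sin\theta,\qquad\kappa=\gamma\cos\theta-\alpha\sin\theta.$$
Note that
$$z_1^k=A_k,\qquad z^k_2=(B_k+A_k\cos\theta)/\sin\theta.\tag{3.4}$$

*Step 1: sliding along $B$.* The numbers $A_0$ and $B_0$ equal $R(-\theta/2+O(\theta^2))$, and $D_0=R(-25/17+O(\theta))$. The point therefore moves along $u$ without correction for $O(\theta R)$ steps, until $0<B_k\le\alpha'$. At that time $A_k,D_k<0$ and $N_k=0$, so $B$ is selected.

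By (3.3), a selection of $B$ with $B_k\le\alpha'$ and $N_k=0$ gives $B_{k+1}=\alpha'h_{k+1}$ and $N_{k+1}=0$. While $B$ continues to be selected, the corrected points advance by
$$h_k(u-\alpha'n_B)=h_k(\kappa\sin\theta,\ \kappa\cos\theta,\ \gamma).$$
During this time $A_k\le\alpha'$, so $z_2^k\le O(1/\theta)$ by (3.4). Hence $z_3^k\le-R+O(\theta R)$, and $D_k<-R/3$. The sliding thus ends at a time $k_1$ at which $A$ is selected, and
$$\alpha'(1-\theta^3)\le A_{k_1}=O(1),\qquad N_{k_1}=0,\qquad z^{k_1}=R\big((0,0,-1)+O(\theta)\big).$$
The third coordinate grows by at most $\gamma$ per step, so $k_1\ge R$.

For $k<k_1$, the increment $z^{k+1}-z^k$ has length at most $1.1$, and its inner products with $u$ and $-q$ are at least $0.9$. Also $d_0=0$ and $d_k<0.06$. This proves (i) and (ii) up to time $k_1$.

*Step 2: alternation between $A$ and $B$.* We claim that $A$ and $B$ are selected alternately until $D$ is selected, and that $N$ vanishes after each selection of $A$.

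Suppose that $A$ is selected at time $k=k_1+2j$, directly after $B$, with value $P_j\ge\alpha'(1-\theta^3)$. Suppose also that $N_{k+1}=0$. All this holds for $j=0$. Then $A_{k+1}<0$ and
$$Q_j:=B_{k+1}=P_j\cos\theta+2\alpha'+O(\theta^3)>0.$$
So $B$ is selected next, unless $D$ is. After this selection,
$$P_{j+1}:=A_{k+2}=Q_j\cos\theta-2\alpha+O(\theta^3)=P_j\cos^2\theta+2\kappa\sin\theta+O(\theta^3).\tag{3.5}$$
Thus $P_{j+1}>\alpha'\ge B_{k+2}$. Moreover $N_{k+2}=\max\{0,\alpha'Q_j-h_{k+2}\}<P_{j+1}$. So $A$ is selected next, unless $D$ is.

Solving (3.5) gives
$$P_j=\frac{2\kappa}{\sin\theta}\,(1-\cos^{2j}\theta)+O(1),\qquad Q_j=P_j+O(1).\tag{3.6}$$
In particular $P_j,Q_j\le2\gamma/\theta+O(1)$. Consequently
$$\begin{aligned}\alpha'Q_j-\alpha P_{j+1}-h_{k+2}-h_{k+3}&=\gamma Q_j\sin\theta+2\alpha^2-2+O(\theta^3)\\&\le2\gamma^2+2\alpha^2-2+O(\theta)<0.\end{aligned}$$
Hence $N_{k+3}=0$, which proves the claim.

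During the alternation, $z_1^k=O(\theta^{-1})$ and $z_2^k=O(\theta^{-2})$, while $z_3^k$ grows by $\gamma h_{k+1}$ per step. Thus (i) and (ii) continue to hold, and $D_k=\frac8{17}z_3^k+O(\theta^{-2})$. It follows that $D$ is first selected at a time $k_2\ge k_1+R$, with $\|z^{k_2}\|=O(\theta^{-2})$. By (3.6), the last values of $P_j$ and $Q_j$ equal $2\gamma/\theta+O(1)$.

The selection at time $k_2-1$ cannot be $B$. Otherwise $D_{k_2-1}\le B_{k_2-1}$ and $\langle n_B,n_D\rangle=\gamma+O(\theta)$ would give
$$D_{k_2}\le(1-\gamma)\,2\gamma/\theta+O(1)<A_{k_2}.$$
So that selection is $A$. At $k=k_2$ we therefore have
$$A_k=-\alpha h_k,\qquad N_k=0,\qquad B_k\le D_k=:V,\qquad V\ge1/\theta,\qquad D\text{ is selected}.\tag{3.7}$$
Also $D_{k_2}\le2A_{k_2-1}+1=O(1/\theta)$.

*Step 3: geometric growth.* Assume (3.7) at some time $k$. We have $h_j\le\theta V$ for all $j$, and $n_B=-n_A+O(\theta)$. So (3.3) gives the following values, in units of $V$ and up to errors $O(\theta)$.

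| Time | $A$ | $B$ (upper bound) | $D$ | $N$ | Selected |
|---|---|---|---|---|---|
| $k$ | $0$ | $1$ | $1$ | $0$ | $D$ |
| $k+1$ | $\gamma\approx0.706$ | $1-\gamma\approx0.294$ | $0$ | $\beta\approx0.747$ | $N$ |
| $k+2$ | $\gamma-\alpha\beta\approx0.662$ | $1-\gamma+\alpha\beta\approx0.338$ | $\beta^2\approx0.559$ | $0$ | $A$ |
| $k+3$ | $0$ | $1$ | $\chi$ | $0$ | $D$ |

Here
$$\chi=\beta^2+\gamma(\gamma-\alpha\beta)=\frac{5040}{4913}\approx1.0258.$$
For small $\theta$, the last three selections are forced. Moreover $A_{k+3}=-\alpha h_{k+3}$ and $N_{k+3}=0$ exactly. So (3.7) holds again at time $k+3$, and the numbers $V_j=D_{k_2+3j}$ satisfy
$$1.02\,V_j\le V_{j+1}\le1.03\,V_j.$$

Let $J$ be the first index with $V_J\ge R$, and put $K=k_2+3J+1$. The $j$-th cycle has length at most $3V_j$, and $\sum_{j\le J}V_j\le51\cdot1.03R$. This proves (i).

Up to $O(\theta V_j)$, the three moves of the $j$-th cycle are $V_j$ times $-n_D$, $\beta u$ and $-(\gamma-\alpha\beta)n_A$. The inner products of these three vectors with $u$ are
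$$-\beta,\qquad\beta,\qquad\alpha(\gamma-\alpha\beta),$$
and those with $-q$ are, up to $O(\theta)$,
$$-25/17,\qquad36\beta/17,\qquad0.$$
Both sums are positive. Hence the points of this step satisfy $\langle u,\zeta\rangle\ge-0.8R$ and $\langle-q,\zeta\rangle\ge-1.6R$. On the other hand, $\langle u,z^0\rangle\le-2R$, $\langle-q,z^0\rangle\le-4R$ and $\|\zeta-z^0\|\le163R$. This proves (ii).

Finally, $x_1^K=\gamma V_J+O(1)$, whereas all earlier first coordinates are at most $(\gamma+O(\theta))V_J/1.02$. Since $\gamma(1-1/1.02)>0.0138>1/80$, (iii) follows. □

### 3.2 Realization by a cocoercive mapping

Replacing $F$ by $F/L$ and $\lambda_k$ by $L\lambda_k$ does not change (3.1). In this subsection we therefore take $L=1$.

The algorithm has to create the cuts $A,B,D$ by itself. We lead it along the polygon with vertices $p_0,\dots,p_9$, where
$$p_0=(\theta^2,1,20),\quad p_2=(0,1,19),\quad p_4=(-8t,-8,10),\quad p_6=(-4t,-8,9-6t),$$
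$$p_1=p_2+\xi n_A,\qquad p_3=p_4+\xi n_B,\qquad p_5=p_6+\xi n_D,$$
$$p_7=(-3t,-6,0),\qquad p_8=q,\qquad p_9=\eta q.$$
For $1\le i\le9$, let $E_i=[p_{i-1},p_i]$, and let $e_i$ be the unit vector along $p_i-p_{i-1}$. Let $E_{10}$ be the closed ball of radius $200\eta$ about $0$, and let $e_{10}=u$. Put
$$v_i=\rho^{\,i-1}e_i,\qquad a_i=v_i-v_{i+1},\qquad x^*=\xi(-8t,-16,17),\qquad\nu=\frac{(1,0,-\theta^2)}{\sqrt{1+\theta^4}}.$$
Observe that $e_2=-n_A$, $e_4=-n_B$ and $e_6=-n_D$, and that $\langle e_i,p_i\rangle=0$ for $i\in\{2,4,6\}$.

**Lemma 3.2** *If the positive numbers $\theta,\xi,\rho,\eta$ are chosen sufficiently small, in this order, then:*

(a) $\langle v_i,p_j-p_i\rangle>0$ *for $1\le i<j\le9$, and* $\langle a_i,v_{i+1}\rangle>0$ *for $1\le i\le9$;*

(b) $\langle v_i-v_j,w'-w\rangle>0$ *for $w\in E_i$, $w'\in E_j$ and $j\ge i+2$;*

(c) $\langle v_i,x^*-w\rangle>0$ *for $w\in E_i$ and $1\le i\le10$;*

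(d) $\langle v_i-\varphi a_i,w-p_i\rangle>0$ *for $w\in E_{10}$, $1\le i\le8$ and $\varphi\in[\lambda_0,1]$, and also for $\varphi=0$ if $i\notin\{2,4,6\}$;*

(e) $\langle\nu,x^*\rangle<0$, *and* $\langle\nu,p_i\rangle<0$ *for all $i$.*

*Proof* First let $\eta=0$, so that $p_9=0$ and $E_{10}=\{0\}$. We claim that
$$\langle e_i,p_j-p_i\rangle\ge0\quad(1\le i<j\le9),\ \text{ with equality only if }i\in\{2,4,6\}\text{ and }j=9.\tag{3.8}$$
For $i=2,4,6$, this follows by substituting the later vertices into $\langle n_A,\cdot\rangle$, $\langle n_B,\cdot\rangle$ and $\langle n_D,\cdot\rangle$. For $i=1,3,5$ and $j=i+1$, we have
$$\langle p_i-p_{i-1},p_{i+1}-p_i\rangle=\xi\big(\langle-e_{i+1},p_{i-1}\rangle-\xi\big).$$
The inner products on the right are $\theta^2$, $\sin\theta$ and $(8+96t)/17$, so the expression is positive for small $\xi$.

The remaining cases follow by continuity from $\theta=\xi=0$. There, as $p_j$ runs through the later distinct vertices, $\langle p_i-p_{i-1},p_j-p_i\rangle$ takes the following values.

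| $i=1$ | $i=3$ | $i=5$ | $i=7$ | $i=8$ |
|---|---|---|---|---|
| 9, 10, 19, 21, 19 | 9, 72, 45, 18 | 9, 11, 9 | 28, 12 | 1 |

This proves (3.8). Together with $\langle-q,u\rangle>0$, it gives $\langle e_i,e_{i+1}\rangle>0$ for $i\le9$. The second part of (a) follows for small $\rho$.

It suffices to check (b) at endpoints. If $\langle e_i,w'-w\rangle>0$, then (b) holds for small $\rho$. By (3.8), the only other case is $i\in\{2,4,6\}$, $w=p_i$, $w'=0$ and $j\in\{9,10\}$. The expression in (b) then equals $\langle v_j,p_i\rangle$. This is positive, because at $\theta=0$ the inner products of $p_2,p_4,p_6$ with $-q$ are $39,12,10$, and those with $\frac{17}{12}u$ are $20,2,1$.

For $i\in\{1,3,5,7,8\}$, (c) follows for small $\xi$ from the last entries in the table. For the other $i$ we have $\langle e_i,w\rangle\le0$ on $E_i$. The inner products of $x^*/\xi$ with $-n_A,-n_B,-n_D,-q,u$ are
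$$8t,\qquad8\sin\theta,\qquad(8-96t)/17,\qquad18-4t^2,\qquad(12+8t)/17.$$
All are positive, so (c) holds.

Statement (d) follows from (3.8) with $j=9$, because
$$\langle v_{i+1},-p_i\rangle\ge\langle v_{i+1},p_{i+1}-p_i\rangle>0.$$

Now take $\eta>0$. The vectors $v_i$ do not depend on $\eta$, so the strict inequalities (b)–(d) persist for small $\eta$. The first part of (a) follows from (3.8), since $p_9$ lies strictly between $p_8$ and $0$. Statement (e) is checked by substitution. □

We fix these parameters, with $\rho\le1/600$ and with $\theta\le10^{-3}$ small enough for Lemma 3.1. They depend only on $\lambda_0$. The sets $E_i$ and the point $x^*$ lie within distance $25$ of $p_0$.

To be able to repeat the construction, we allow it to begin in the middle of a run.

**Definition 3.1** A run of (3.1) is *ready at time $K_0$*, with *apex* $p=x^{K_0}-F(x^{K_0})$, if:

- $F(x^{K_0})\ne0$, and $x^{K_0}\in H_j$ for all $j<K_0$;
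- the pair $(w,g)$ of each point $x^j$ or $y^j$, with $j<K_0$, that differs from $x^{K_0}$ satisfies $\langle g,w-p\rangle>0$.

In particular, a run with $F(x^0)\ne0$ is ready at time $0$.

**Lemma 3.3** *Assume Condition 3.1 with $L=1$, and put $c_0=\eta/6000$. Let the run of a firmly nonexpansive mapping $F_0$ on $\mathbb R^3$ be ready at time $K_0$, with apex $p$. For every sufficiently small $r>0$ (every $r>0$ if $K_0=0$) and every $M$, there is a firmly nonexpansive $F$ such that:*

(i) *$F=F_0$ at $x^0,y^0,\dots,y^{K_0-1},x^{K_0}$;*

(ii) *the run of $F$ satisfies $\|F(x^K)\|=c_0r$ for some $K>\max\{M,K_0\}$;*

(iii) *$F(x)=(x-x^*)/2$ near a point $x^*$ with $\|x^*-p\|\le r$.*

*Proof* We prescribe the values of $F$ along the run, and check at the end that the resulting pairs form a monotone set.

*Step 1: normalization.* Call the pairs of the points in (i), and the cuts $H_j$ with $j<K_0$, *old*. If $(w,g)$ is the pair of $y^j$ with $j<K_0$, then
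$$\langle g,p-y^j\rangle=-\langle g,w-p\rangle-\|g\|^2<0.$$
Hence, for small $r$, every old cut contains the ball of radius $r$ about $p$. Also, for small $r$, every old pair $(w,g)$ other than that of $x^{K_0}$ satisfies
$$\langle g-g',w-w'\rangle>0\qquad\text{whenever }\|w'-p\|\le r\text{ and }\|g'\|\le r.\tag{3.9}$$
Rigid changes of coordinates and changes of the unit of length preserve (3.1) and firm nonexpansiveness. We may therefore assume that $r=30$, $p=p_0$ and $F_0(x^{K_0})=-s_{K_0}v_1$ with $s_{K_0}>0$.

All new iterates will lie on the segment $[x^{K_0},p_0]$ or within distance $30$ of $p_0$. So they belong to all old cuts.

*Step 2: slowing down.* At points $p_0-sv_1$, prescribe the value $-sv_1$. If $x^k=p_0-s_kv_1$, then $y^k=p_0-(1-\lambda_k)s_kv_1$, and $z^k$ lies strictly between $x^k$ and $y^k$. Only $H_k$ is violated, so $x^{k+1}=y^k$. Thus $s_k\to0$.

We end this step at a late time $k$ and put $\delta=s_k$. So $\delta$ is as small as we wish, and all later times are as large as we wish. The constants in $O(\cdot)$ below depend only on $\lambda_0$ and the fixed parameters.

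*Step 3: following the polygon.* Put $\ell_0(w)=\langle v_1,w-p_0\rangle$. We construct *legs* $i=1,\dots,9$ and affine functions $\ell_i$. Leg $i$ starts at an iterate that lies in all earlier cuts and has a pair $(w,-\delta v_i)$ with
$$w=p_{i-1}+O(\delta),\qquad\ell_{i-1}(w)\ge0.\tag{3.10}$$
Step 2 provides such an iterate for $i=1$. We describe each leg using $x^{k+1}=\Pi_{H_k}(z^k)$, and then verify that no earlier cut is violated.

In the *straight part*, prescribe $F=-\delta v_i$, so that $x^{k+1}=y^k=z^k=x^k+\lambda_k\delta v_i$. Stop at the first iterate for which $p_i':=x^k+\delta v_i$ satisfies $\langle v_i,p_i'-p_i\rangle\ge0$. Then $p_i'=p_i+O(\delta)$. The last cut created is
$$G_i=\{x:\langle v_i,x-p_i'+\delta v_i\rangle\ge0\},$$
and the other cuts of the straight part are parallel to it and contain it. Define $\ell_i(w)=\langle a_i,w-p_i'\rangle$.

In the *turning part*, prescribe $F(x)=-\delta v(x)$, where
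$$v(x)=v_i-\varphi(x)a_i,\qquad\varphi(x)=\min\Big\{1,\frac{\ell_i(x+\delta v_i)}{\delta\|a_i\|^2}\Big\}.$$
Initially $\varphi(x^k)=0$. By Lemma 3.2(a), for $0\le\varphi\le1$,
$$\langle a_i,v_i-\varphi a_i\rangle=\langle a_i,v_{i+1}\rangle+(1-\varphi)\|a_i\|^2\ge\langle a_i,v_{i+1}\rangle>0.\tag{3.11}$$
It follows that
$$\varphi(y^k)\ge\varphi(x^k)+\lambda_k(1-\varphi(x^k))\ge\lambda_0.\tag{3.12}$$
So $v(x^k)-v(y^k)$ is a nonnegative multiple of $a_i$, and (3.11) gives $\langle v(x^k),v(y^k)\rangle\ge\|v(y^k)\|^2$. Hence
$$x^{k+1}=\Pi_{H_k}(z^k)=x^k+\lambda_k\delta\,\frac{\langle v(x^k),v(y^k)\rangle}{\|v(y^k)\|^2}\,v(y^k).$$
Each step has length $O(\delta)$ and increases $\ell_i$ by at least $\lambda_0\delta\langle a_i,v_{i+1}\rangle$. After $O(1)$ steps we reach $\varphi(x^k)=1$, and the leg ends.

The first component $w=x+\delta v(x)$ of the pair of $x$ satisfies $\ell_i(w)=0$ if $\varphi(x)<1$, and $\ell_i(w)\ge0$ if $\varphi(x)=1$. Thus (3.10) holds for $i+1$.

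We now check that $z^k$ and $x^{k+1}$ lie in all earlier cuts, counting the cuts of Step 2 with the straight part of leg 1. Each cut of leg $j$ has the form
$$\{x:\langle v,x-y\rangle\ge0\},\qquad v\in[v_j,v_{j+1}],\qquad\langle v,y-p_j\rangle\le O(\delta).\tag{3.13}$$
By Lemma 3.2(a), $\langle v,p_l-p_j\rangle>0$ for all such $v$ and all $j<l\le9$. Moreover, any two vectors of $[v_j,v_{j+1}]$ have a positive inner product. For small $\delta$, this has the following consequences during leg $i$.

- The cuts of legs $j\le i-2$ are satisfied, because the points stay within $O(\delta)$ of $E_i$.
- The cuts of leg $i-1$ remain satisfied in the straight part, where the motion is along $v_i$. They are satisfied in the turning part, where the points are $p_i+O(\delta)$.
- Each cut $H_k$ of leg $i$ contains $x^{k+1}$. It remains satisfied, because all moves are along vectors of $[v_i,v_{i+1}]$.

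So the nine legs are part of a run of (3.1).

*Step 4: the growing cycle.* After leg 9, prescribe $F=-\delta v_{10}$. Then $y^k=z^k$. The boundaries of $G_2,G_4,G_6$ have the linearly independent outward normals $n_A,n_B,n_D$, and they meet at a point $o=O(\delta)$.

Move the origin to $o$, divide lengths by $\bar h=\bar\lambda\delta\|v_{10}\|$, and restart the time index. With $R=\eta/\bar h$, and with the ratios $\lambda_k/\bar\lambda$ as the numbers $h_k$, the hypotheses of Lemma 3.1 hold for small $\delta$.

We claim that the run follows (3.2) up to the last point in that lemma. As long as it does so, Lemma 3.1(i) keeps it in $E_{10}$. By Lemma 3.2(d), (3.12) and (3.13), this ball lies in all cuts of legs $1,\dots,8$, apart from the straight cuts of legs $2,4,6$. Among those, only $G_2,G_4,G_6$ can be farthest.

The cuts of leg 9 contain the first iterate of the present step, and their inward normals are nonnegative combinations of $-q$ and $u$. So they contain the first point $z$, and by Lemma 3.1(ii) all later points as well. Finally, the largest signed distance to a cut created in the present step is $N_k$. The claim follows by induction.

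Return to the previous coordinates and time index, and let $x^K$ be the last point supplied by Lemma 3.1. Since $\|q\|<3$ and $\rho\le1/600$, part (ii) of that lemma shows that $\langle a_9,\cdot\rangle$ never falls below its value at the first point $z$. Together with (3.10) and (3.11), this shows that every pair $(w,-\delta v_{10})$ of this step has $w\in E_{10}$ and $\ell_9(w)\ge0$.

At $x^K$ itself we prescribe a different value:
$$F(x^K)=g^K:=\frac{\eta}{200}\,\nu,\qquad w^K:=x^K-g^K\in E_{10}.$$
Its norm is $c_0r$, as required in (ii).

*Step 5: monotonicity.* Put $\ell_{10}=0$. Let $W_i$ be the set of points $w$ within distance $O(\delta)$ of $E_i$, with a sufficiently large fixed constant, that satisfy $\ell_{i-1}(w)\ge0\ge\ell_i(w)$. For $i\le9$, both $\ell_{i-1}$ and $\ell_i$ increase strictly along $v_i$. Hence every pair from Steps 3 and 4, except $(w^K,g^K)$, has the form $(w,-\delta v)$ with
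$$v=v_i,\ w\in W_i,\qquad\text{or}\qquad v\in[v_i,v_{i+1}],\ w\in W_i\cap W_{i+1}.$$
For $w\in W_i$ and $w'\in W_j$ with $i\le j$, we have
$$\langle v_i-v_j,w'-w\rangle\ge0.$$
Indeed, this is trivial for $j=i$. For $j=i+1$ the left side equals $\ell_i(w')-\ell_i(w)$. For $j\ge i+2$ it follows from Lemma 3.2(b) when $\delta$ is small. Taking convex combinations, we see that these pairs form a monotone set. By Lemma 3.2(c), each of them also satisfies $\langle g,w-x^*\rangle>0$.

Let $(w,g)$ be one of these pairs or $(x^*,0)$. Lemma 3.1(i), (iii) and Lemma 3.2(e) give
$$\langle\nu,x^K-w\rangle\ge\frac{\eta/80-320\theta^2\eta}{\sqrt{1+\theta^4}}-O(\delta)\ge\frac\eta{100}.$$
Since $g=O(\delta)$, we obtain
$$\langle g^K-g,w^K-w\rangle\ge(\eta/200)^2-O(\delta)>0.$$

The pairs from Step 2 are $(p_0,-sv_1)$ with $\delta\le s\le s_{K_0}$. Every pair $(w,g)$ considered so far satisfies $\langle v_1,w-p_0\rangle\ge0$, by the definition of $W_1$ and Lemma 3.2(a), (c), (d). As $(p_0,-\delta v_1)$ is itself a pair of leg 1,
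$$\langle g+sv_1,w-p_0\rangle=\langle g+\delta v_1,w-p_0\rangle+(s-\delta)\langle v_1,w-p_0\rangle\ge0.$$
This inequality is strict for $(w,g)=(x^*,0)$.

Finally, let $(w,g)$ be an old pair other than that of $x^{K_0}$. The expression $\langle g+sv_1,w-p_0\rangle$ is nonnegative at $s=0$ and at $s=s_{K_0}$, hence in between. All other new pairs are covered by (3.9).

*Step 6: extension.* We have obtained a finite monotone set of pairs of points of the run, and each of them satisfies $\langle g,w-x^*\rangle>0$. The set therefore remains monotone when we add the pairs $(x^*+\zeta,\zeta)$ for all sufficiently small $\zeta$. Lemma 2.1 now gives a mapping with properties (i)–(iii). □

**Lemma 3.4** *Assume Condition 3.1 with $L=1$. Let $F$ be firmly nonexpansive, with $F(x)=(x-x^*)/2$ near $x^*$, and let $x^0\ne x^*$. Then $x^*$ is the only zero of $F$. The run is infinite, converges to $x^*$, and is ready at all sufficiently large times.*

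*Proof* Take $x^*=0$. Let $(w,g)$ be the pair of a point $x\ne0$. By Lemma 2.1, $\langle g-\zeta,w-\zeta\rangle\ge0$ for all small $\zeta$. If $\langle g,w\rangle=0$, then $\zeta=0$ is a local minimizer of this expression, which forces $x=g+w=0$. Hence
$$\langle g,w\rangle>0\qquad\text{for the pair of every }x\ne0.\tag{3.14}$$
In particular, $0$ is the only zero of $F$, and it is an interior point of every cut.

Suppose that $x^k\ne0$. Then $F(y^k)\ne0$ by Lemma 2.3. Firm nonexpansiveness gives $\|y^k\|\le\|x^k\|$, so $\|z^k-x^k\|\le\lambda_k\|x^k\|$ and $z^k\neq0$. The point $x^{k+1}$ equals $z^k$ or lies on the boundary of a cut, so it is nonzero too. Thus the run is infinite. By (2.1), $\|x^k\|$ decreases strictly and $F(x^k)\to0$. Hence $x^k\to0$.

From some time $k_0$ on,
$$y^k=\Big(1-\frac{\lambda_k}2\Big)x^k,\qquad z^k=\Big(1-\frac{\lambda_k}2+\frac{\lambda_k^2}4\Big)x^k,\qquad H_k=\{x:\langle y^k,x\rangle\le\|y^k\|^2\},$$
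and $\|y^k\|$ decreases strictly. For $k_0\le j<k$, the signed distance from $z^k$ to $H_j$ is at most $\|z^k\|-\|y^j\|$. This is less than $\|z^k\|-\|y^k\|$, the distance to $H_k$. The cuts with $j<k_0$ contain a common neighbourhood of $0$. So $x^{k+1}=y^k$ from some time $k_1$ on, and $x^K$ belongs to all earlier cuts when $K$ is large.

The apex $p=x^K/2$ tends to $0$. By (3.14), the finitely many pairs created before time $k_1$ satisfy $\langle g,w-p\rangle>0$ for large $K$. The other pairs to be checked are $(x^k/2,x^k/2)$ with $k_1\le k<K$. They satisfy the inequality because $\|x^k\|>\|x^K\|$. □

### 3.3 Lower bounds for the last iterate

**Theorem 3.1** *Assume Condition 3.1. There is $c>0$, depending only on $\lambda_0L$, with the following property. For every $M$ there are a $1/L$-cocoercive mapping $F:\mathbb R^3\to\mathbb R^3$ with a unique zero $x^*$, and a point $x^0$ with $\|x^0-x^*\|\le1$, such that the run of (3.1) satisfies*
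$$\|x^K-y^K\|\ge c\qquad\text{for some }K>M.$$

*Proof* Normalize $L=1$. Let $F_0$ be a constant mapping of norm $1/2$, and apply Lemma 3.3 with $K_0=0$ and $r=1/2$. Then $\|x^0-x^*\|\le1$ and
$$\|x^K-y^K\|=\lambda_K\|F(x^K)\|\ge\lambda_0c_0/2.$$
The zero is unique by Lemma 3.4. □

**Theorem 3.2** *Assume Condition 3.1, and let $\omega_k>0$ with $\omega_k\to0$. There are a $1/L$-cocoercive mapping $F:\mathbb R^3\to\mathbb R^3$ having a zero, and a point $x^0$, such that the run of (3.1) is infinite and*
$$\limsup_{k\to\infty}\frac{\|x^k-y^k\|}{\omega_k}=+\infty.$$

*Proof* Normalize $L=1$. We construct firmly nonexpansive mappings $F_m$ whose runs are ready at times $K_m$, with $\|F_m(x^{K_m})\|\le2^{-m}$. Start with $K_1=0$ and a constant mapping $F_1$ of norm $1/2$.

Given $F_m$, choose $r_m\le2^{-m}$ admissible in Lemma 3.3. Then choose $M$ such that $\omega_k\le\lambda_0c_0r_m/m$ for all $k>M$. That lemma gives a mapping $F_{m+1}$ with a zero $x^*_{m+1}$. It preserves the run and the values up to $x^{K_m}$, and at some time $k_m>K_m$,
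$$\|x^{k_m}-y^{k_m}\|\ge m\,\omega_{k_m}.\tag{3.15}$$
By Lemma 3.4, this run is ready at a time $K_{m+1}>k_m$ with $\|x^{K_{m+1}}-x^*_{m+1}\|\le2^{-m-1}$. Then also $\|F_{m+1}(x^{K_{m+1}})\|\le2^{-m-1}$, which completes the induction.

We have $\|x^{K_{m+1}}-x^{K_m}\|\le3\cdot2^{-m}$, so the pairs of the points $x^{K_m}$ converge to some $(\bar x,0)$. The sets of pairs recorded up to the points $x^{K_m}$ are nested and monotone. The closure of their union is therefore monotone, and it contains $(\bar x,0)$. Lemma 2.1 gives a firmly nonexpansive $F$ with $F(\bar x)=0$ that generates the entire run. The conclusion follows from (3.15). □

**Remark 3.2** By Remark 3.1, both theorems apply to ISEGS and ISEGA with arbitrary parameters, and the examples satisfy the hypotheses of the corresponding theorems of [1]. Thus the minimum in (1.2) cannot be replaced by the last iterate, whatever null sequence replaces $1/k$. Reporting $y^k$ instead of $x^k$ does not help, because $\|F(y^k)\|\ge(1-\bar\lambda L)\|F(x^k)\|$. The examples extend to every $n\ge3$ through $(x,x')\mapsto(F(x),Lx')$, started at $x'=0$.

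**Remark 3.3** The constant $c$ obtained here is very small, and we have not optimized it. The theorems do not affect the practice of stopping at the first small residual, which (1.2) justifies. They show that a small residual need not remain small if the iteration is continued.

### 3.4 Two cases in which the rate holds

The gradient of a convex function is $1/L$-cocoercive whenever it is $L$-Lipschitz continuous [16]. For this subclass the conclusion is reversed.

**Theorem 3.3** *Assume Condition 3.1. Let $F=\nabla f$ be $L$-Lipschitz continuous, where $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$. Then every iterate of (3.1) with $k\ge1$ satisfies*
$$\|x^k-y^k\|^2\le\frac{\bar\lambda^2L}{\lambda_0(1-\bar\lambda L)^2}\cdot\frac{\|x^0-x^*\|^2}{k}.$$

*Proof* Let $j$ minimize $f(y^j)$ over $0\le j<k$. Summing (2.1) with $x'=x^*$ and using convexity, we get $2\lambda_0k\,(f(y^j)-f(x^*))\le\|x^0-x^*\|^2$. Hence
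$$\|F(y^j)\|^2\le2L\big(f(y^j)-f(x^*)\big)\le\frac{L\|x^0-x^*\|^2}{\lambda_0k}.$$
For every $i<k$ we have $\langle F(y^i),y^j-y^i\rangle\le f(y^j)-f(y^i)\le0$, that is, $y^j\in H_i$. So (2.1) with $x'=y^j$, together with the nonexpansiveness of the corrections, gives
$$\|x^k-y^j\|\le\|z^j-y^j\|\le\bar\lambda^2L\|F(x^j)\|\le\frac{\bar\lambda^2L}{1-\bar\lambda L}\|F(y^j)\|.$$
Therefore
$$\|F(x^k)\|\le\|F(y^j)\|+L\|x^k-y^j\|\le\frac{\|F(y^j)\|}{1-\bar\lambda L}.$$
The result follows from $\|x^k-y^k\|\le\bar\lambda\|F(x^k)\|$. □

For general mappings, it is enough to use only those cuts that reveal a failure of monotonicity.

**Algorithm 3.1**

**Step 1.** Compute $\lambda_k$, $y^k$ and $z^k$ as in ISEGS or ISEGA, with the same stopping test.

**Step 2.** Put $J_k=\{j<k:\langle F(y^j)-F(y^k),y^j-y^k\rangle<0\}$.

**Step 3.** If $J_k=\emptyset$, set $x^{k+1}=z^k$. Otherwise, let $x^{k+1}$ be the projection of $z^k$ onto a farthest cut $H_j$ with $j\in J_k$. Increase $k$ by one and return to Step 1.

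This requires no additional evaluation of $F$ and no additional projection onto $C$.

**Theorem 3.4** (i) *Under the assumptions of Lemma 2.2, every infinite sequence generated by Algorithm 3.1 converges to a solution of VI$(F,C)$.*

(ii) *If $C=\mathbb R^n$, $F$ is monotone and $L$-Lipschitz continuous with a zero $x^*$, and Condition 3.1 holds, then*
$$\|x^k-y^k\|^2\le\frac{\bar\lambda^2}{\lambda_0^2(1-\bar\lambda^2L^2)}\cdot\frac{\|x^0-x^*\|^2}{k+1}.$$

*Proof* (i) For $x\in\Omega$ we have
$$\|x^{k+1}-x\|^2\le\|z^k-x\|^2-\|x^{k+1}-z^k\|^2.$$
By Lemma 2.2(i), $\|x^k-x\|$ is eventually nonincreasing, and $x^k-y^k$, $y^k-z^k$ and $x^{k+1}-z^k$ all tend to zero. Choose a subsequence $x^{k_l}\to\bar x$. Then $\bar x\in S$ by Lemma 2.2(ii).

Suppose that $\bar x\notin H_j$ for some $j$. Since $\bar x\in S$ and $y^j\in C$,
$$\langle F(y^j)-F(\bar x),y^j-\bar x\rangle\le\langle F(y^j),y^j-\bar x\rangle<0.$$
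By continuity, $j\in J_{k_l}$ for large $l$. Therefore
$$\|x^{k_l+1}-z^{k_l}\|\ge\operatorname{dist}(z^{k_l},H_j)\to\operatorname{dist}(\bar x,H_j)>0,$$
a contradiction. So $\bar x\in\Omega$. Then $\|x^k-\bar x\|$ is eventually nonincreasing, and hence tends to zero.

(ii) Every $J_k$ is empty, so $x^{k+1}=z^k$. By Lemma 2.3, $\|F(x^k)\|$ is nonincreasing. Summing (2.1) gives
$$(k+1)\lambda_0^2(1-\bar\lambda^2L^2)\|F(x^k)\|^2\le\|x^0-x^*\|^2,$$
which implies the stated bound. □

## 4 Conclusion

The farthest half-space correction of [1] gives convergence without monotonicity, but it costs the last-iterate rate of the extragradient algorithm, already for unconstrained cocoercive problems in $\mathbb R^3$. The best-iterate estimates of [1] therefore have no last-iterate counterpart on this class. For unconstrained problems under Condition 3.1, the rate survives for convex gradients, and Algorithm 3.1 recovers it for all monotone Lipschitz mappings.

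Every continuous monotone mapping on the line is the gradient of a convex function, so Theorem 3.3 settles the case $n=1$. We do not know whether (3.1) has a last-iterate rate for monotone Lipschitz mappings in the plane.

## References

1. Chen, J., Huang, Z., Zhang, Y.: Extension of the subgradient extragradient algorithm for solving variational inequalities without monotonicity. J. Appl. Math. Comput. (2024). https://doi.org/10.1007/s12190-024-02219-9
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Ye, M.L., He, Y.R.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
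5. Lei, M., He, Y.R.: An extragradient method for solving variational inequalities without monotonicity. J. Optim. Theory Appl. **188**, 432–446 (2021)
6. Van Dinh, B., Manh, H.D., Thanh, T.T.H.: A modified Solodov–Svaiter method for solving nonmonotone variational inequality problems. Numer. Algorithms **90**, 1715–1734 (2022)
7. Ye, M.L.: An infeasible projection type algorithm for nonmonotone variational inequalities. Numer. Algorithms **89**, 1723–1742 (2022)
8. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canad. J. Math. **6**, 393–404 (1954)
9. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory (2020)
10. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022). arXiv:2110.04261
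11. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
12. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
13. Chu, Z., Liu, H., Huang, Y.: Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities. arXiv:2610.14839 (2026)
14. Zamani, M., Glineur, F.: Exact convergence rate of the subgradient method by using Polyak step size. Preprint (2024)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
17. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
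18. Durand-Cartagena, E., Lemenant, A.: Self-contracted curves are gradient flows of convex functions. Proc. Amer. Math. Soc. **147**, 2517–2531 (2019)
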